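# Sharp Safeguard Conditions and Acceleration for an Inertial Method for Split Monotone Variational Inclusion Problems

Claude

*Autonomous unpublished manuscript*

**Abstract**

The inertial Halpern method for split monotone variational inclusion problems bounds its inertial coefficient by $\theta$ and the length of its inertial step by $\delta_n$. Its anchor weights satisfy $\alpha_n\to0$ and $\sum\alpha_n=\infty$, and strong convergence is usually proved under $\delta_n=o(\alpha_n)$. For nonincreasing $\delta_n$ and $\theta$ strictly between an explicit threshold and $1$, we give a necessary and sufficient condition for convergence on all solvable problems with a given averagedness constant. It compares $\delta_n^2$, not $\delta_n$, with $\alpha_n$. For power sequences we find the exact convergence region for every $\theta>0$.

Under the usual condition, the method cannot improve the exponent of the rate $1/n$ on split feasibility problems. In contrast, for $\theta=1$ and any $\omega_n\uparrow\infty$, we prescribe parameters that give strong convergence and a best fixed point residual $O(1/n)$ on every solvable problem, together with a best objective value $O(\omega_n/n^2)$ on every solvable split minimization problem.

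**Mathematics Subject Classifications:** 47H05, 47H09, 47J25, 90C25

**Keywords:** Split monotone variational inclusion problem, Inertial method, Halpern iteration, Averaged operator, Acceleration

## 1 Introduction and preliminaries

Throughout, $H_1$ and $H_2$ are real Hilbert spaces and $A:H_1\to H_2$ is a nonzero bounded linear operator. The operators $B_i:H_i\rightrightarrows H_i$ are maximal monotone, and $f:H_1\to H_1$, $g:H_2\to H_2$ are $\beta$-inverse strongly monotone.

The split feasibility problem of Censor and Elfving [1] asks for $x\in C$ with $Ax\in Q$, where $C,Q$ are closed convex sets. Moudafi [2] extended it to the split monotone variational inclusion problem (SMVIP):
$$\text{find }x\in H_1\text{ with }\quad 0\in f(x)+B_1(x),\qquad 0\in g(Ax)+B_2(Ax).\tag{1.1}$$
We always assume that its solution set $\Omega$ is nonempty. Moudafi proved weak convergence of the iterates of
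$$M=J_\lambda^{B_1}(I-\lambda f)\bigl(I-\gamma A^*(I-T)A\bigr),\qquad T=J_\lambda^{B_2}(I-\lambda g),\tag{1.2}$$
where $J^B_\lambda=(I+\lambda B)^{-1}$, $0<\lambda<2\beta$ and $0<\gamma<1/\|A\|^2$.

Inertia was added to iterations of this kind in the hope of making them faster. Alvarez and Attouch [3] studied
$$x_{n+1}=J^B_{\lambda_n}\bigl(x_n+\theta_n(x_n-x_{n-1})\bigr),\qquad 0\le\theta_n\le\theta<1.$$
They obtained weak convergence if $\sum\theta_n\|x_n-x_{n-1}\|^2<\infty$, or if $\theta<1/3$ and $\theta_n$ is nondecreasing. Forward-backward and relaxed versions appear in [4, 5]. Maingé [6] obtained strong convergence for a regularized scheme with small inertia, and Cholamjiak et al. [7] combined inertia with Halpern's anchor. For the SMVIP, Huang and Wang [8] proposed, for $u,x_0,x_1\in H_1$ and any $\theta>0$,
$$\begin{cases}\theta_n=\min\{\theta,\ \delta_n/\|x_n-x_{n-1}\|\},\\ w_n=x_n+\theta_n(x_n-x_{n-1}),\\ y_n=Mw_n,\\ x_{n+1}=\alpha_nu+(1-\alpha_n)y_n,\end{cases}\tag{1.3}$$
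with $\theta_n=\theta$ if $x_n=x_{n-1}$. Their theorem gives $x_n\to P_\Omega u$ under assumptions that include $\delta_n=o(\alpha_n)$ and $\sum\delta_n<\infty$. Their evidence for acceleration is an experiment with $\delta_n=\alpha_n=1/n$, which satisfies neither assumption.

This leaves two questions. How large may the safeguard $\delta_n$ be, and can (1.3) be accelerated while remaining convergent on all monotone problems? Theorems 2.1 and 2.2 show that, above an explicit threshold for $\theta$, the critical size of $\delta_n$ is $\sqrt{\alpha_n}$ for $\theta\le1$ and $\alpha_n$ for $\theta>1$, in the sense made precise in Corollary 2.3. Theorems 2.4 and 2.5 show that the best iterate can nearly reach the order $1/n^2$ on split minimization problems, and that the usual condition rules this out.

For convex objectives, the order $1/n^2$ is classical [9], and fast methods with strong convergence are studied in [10, 11]. For general nonexpansive operators, Halpern's iteration has the optimal residual order $1/n$ [12, 13]. Theorem 2.4 treats both settings with one choice of parameters.

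We write $t^+=\max\{t,0\}$, and $K,c$ denote positive constants that may change from line to line. We assume throughout that
$$\delta_n>0,\qquad \alpha_n\in[0,1),\qquad\alpha_n\to0,\qquad\sum\alpha_n=\infty.\tag{1.4}$$

**Definition 1.1.** For $\nu>0$, the class $\mathcal A_\nu$ consists of the operators $M$ that have a fixed point and satisfy, for all $x,y$,
$$\|Mx-My\|^2+\nu\|(I-M)x-(I-M)y\|^2\le\|x-y\|^2.\tag{1.5}$$
We denote by $\theta_\nu$ the root in $(0,1)$ of $\theta(1+\theta)=\nu(1-\theta)^2$.

Inequality (1.5) says that $M$ is $\frac1{1+\nu}$-averaged, or equivalently that $I-M$ is $\frac{1+\nu}2$-inverse strongly monotone.

**Definition 1.2.** A sequence $a_n\ge0$ is *negligible* if the solution of $\eta_1=0$, $\eta_{n+1}=(1-\alpha_n)\eta_n+a_n$ tends to zero.

**Lemma 1.3.** [2, 14] The operator (1.2) belongs to $\mathcal A_\nu$ for some $\nu>0$, and $\operatorname{Fix}M=\Omega$.

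Conversely, every $M\in\mathcal A_\nu$ has the form (1.2): take $A=I$, $B_1=B_2=g=0$, $f=I-M$ and $\lambda=1$.

We call (1.1) a *split minimization problem* if $f=g=0$, $B_1=\partial\varphi$ and $B_2=\partial\psi$, where $\varphi,\psi$ are proper lower semicontinuous convex functions, normalized to have minimum zero. Its objective
$$\Phi(x)=\lambda\varphi(x)+\gamma\min_y\{\lambda\psi(y)+\tfrac12\|y-Ax\|^2\}$$
vanishes exactly on $\Omega$. For split feasibility, $\Phi(x)=\frac\gamma2\operatorname{dist}(Ax,Q)^2$ on $C$. The second term of $\Phi$ has a $1$-Lipschitz gradient, and $M$ is the proximal gradient operator of $\Phi$ with step one. The following standard inequality therefore applies.

**Lemma 1.4.** [9, Lemma 2.3] For a split minimization problem and all $w,y\in H_1$,
$$\Phi(Mw)+\tfrac12\|Mw-y\|^2\le\Phi(y)+\tfrac12\|w-y\|^2.$$

**Lemma 1.5.** A sequence $a_n\ge0$ is negligible if and only if, for each $\varepsilon>0$ and all sufficiently large $m$,
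$$\sum_{k=m}^na_k\le\varepsilon\Bigl(1+\sum_{k=m}^n\alpha_k\Bigr)\qquad(n\ge m).\tag{1.6}$$

*Proof.* We have $\sum_{k=m}^na_k=\eta_{n+1}-\eta_m+\sum_{k=m}^n\alpha_k\eta_k$, which proves necessity. Conversely, (1.6) implies $a_n\to0$. If $m$ is large and $\eta_k>2\varepsilon$ for $m\le k\le n$, then $\eta_{n+1}\le\eta_m+\varepsilon-\varepsilon\sum_{k=m}^n\alpha_k$. Every such run is therefore finite, and $\limsup\eta_n\le3\varepsilon$. $\square$

In particular, summable sequences and sequences that are $o(\alpha_n)$ are negligible.

## 2 Main Results

For the iteration (1.3), put
$$z=P_\Omega u,\qquad v_n=x_n-x_{n-1},\qquad e_n=\theta_nv_n,\qquad h_n=\|x_n-z\|^2.$$

**Theorem 2.1.** Let $M\in\mathcal A_\nu$ and let (1.4) hold. Then $x_n$ converges strongly to $P_\Omega u$ under any one of the following conditions:

(a) $\theta\le\theta_\nu$ and $\delta_n\to0$;

(b) $\theta<1$ and $\{\delta_n^2\}$ is negligible;

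(c) $\theta=1$ and $\delta_n^2+(\delta_n-\delta_{n+1})^+=o(\alpha_n)$;

(d) $\{\delta_n\}$ is negligible.

The threshold in (a) is familiar from weak convergence theory [3–5], and (d) is essentially the known case [7, 8]. The use of positive parts in the proof of (a) and (b) comes from [3].

*Proof.* In all four cases $\delta_n\to0$. Let $R_n=1+\max_{k\le n}\sqrt{h_k}$ and $D_n=h_n-h_{n-1}$.

**Step 1: a basic inequality.** We have $\|x_{n+1}-Mx_n\|\le\delta_n+\alpha_n\|u-y_n\|=o(R_n)$. Hence $\|x_n-M^jx_{n-j}\|=o(R_n)$ for each fixed $j$. Residuals do not increase along an orbit of $M$, so (1.5) gives $\nu j\|M^jx-M^{j+1}x\|^2\le\|x-z\|^2$. Since $j$ is arbitrary,
$$\|x_n-Mx_n\|+\|y_n-x_n\|+\|v_{n+1}\|=o(R_n),\qquad D_n=o(R_n^2).\tag{2.1}$$
Apply (1.5) to $w_n,z$ and substitute $y_n=x_{n+1}-\alpha_n(u-y_n)$. By (2.1),
$$D_{n+1}\le2\langle e_n,x_n-z\rangle+\|e_n\|^2-\nu\|v_{n+1}-e_n\|^2-\alpha_nF_n,\tag{2.2}$$
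where
$$F_n=2h_n-2\langle u-z,x_n-z\rangle-\varepsilon_nR_n^2,\qquad 0\le\varepsilon_n\to0.$$
We will also use the identity $2\langle v_n,x_n-z\rangle=D_n+\|v_n\|^2$.

**Step 2: an estimate on intervals.** We claim that, after possibly enlarging the null sequence $\varepsilon_n$, there is a negligible sequence $a_k$ such that
$$h_n\le2h_m+o(R_m^2)-\sum_{k=m}^{n-1}\alpha_kF_k+R_n\sum_{k=m}^{n-1}a_k\tag{2.3}$$
whenever $F_k\ge0$ for $m\le k<n$. Consider an index $k$ with $F_k\ge0$.

*Case (a).* Put $Z_k=D_k+(1+\theta+\nu(1-\theta))\|v_k\|^2$. In (2.2), use $\|e_k\|^2\le\theta\theta_k\|v_k\|^2$ and
$$\|v_{k+1}-e_k\|^2\ge(1-\theta)\|v_{k+1}\|^2-(\theta^{-1}-1)\|e_k\|^2.$$
This yields
$$D_{k+1}\le\theta Z_k^+-\nu(1-\theta)\|v_{k+1}\|^2-\alpha_kF_k,\qquad Z_{k+1}^+\le\theta Z_k^++(1+\theta)\|v_{k+1}\|^2.$$
Thus $\Lambda_k=h_k+\frac\theta{1-\theta}Z_k^+$ satisfies
$$\Lambda_{k+1}-\Lambda_k\le\Bigl(\frac{\theta(1+\theta)}{1-\theta}-\nu(1-\theta)\Bigr)\|v_{k+1}\|^2-\alpha_kF_k\le-\alpha_kF_k.$$

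*Case (b).* Put $b_k=\delta_k\|v_k\|+(1+\nu)\delta_k^2$. Since $\|v_{k+1}-e_k\|^2\ge\frac12\|v_{k+1}\|^2-\delta_k^2$, we have
$$D_{k+1}\le\theta D_k^++b_k-\tfrac\nu2\|v_{k+1}\|^2-\alpha_kF_k,\qquad D_{k+1}^+\le\theta D_k^++b_k.$$
Thus $\Lambda_k=h_k+\frac\theta{1-\theta}D_k^++\frac\nu2\|v_k\|^2$ satisfies
$$\Lambda_{k+1}-\Lambda_k\le\frac{b_k}{1-\theta}-\frac\nu2\|v_k\|^2-\alpha_kF_k\le K\delta_k^2-\alpha_kF_k.$$

*Case (c).* We may assume $\nu\le1$. Put
$$\xi_k=\langle e_k,x_k-z\rangle^+/\delta_k\le\sqrt{h_k},\qquad\Lambda_k=h_k+\nu\xi_k^2.$$
Let $\delta=\min\{\delta_k,\delta_{k+1}\}$, $W=D_{k+1}+\frac\nu2\|v_{k+1}\|^2$ and $W_0=2\delta\xi_k-3\delta^2/\nu$. By (2.2),
$$W\le W_0+2(\delta_k-\delta_{k+1})^+R_k+(2+3/\nu)\delta_k^2-\alpha_kF_k.$$
Condition (c) lets us absorb the two middle terms into $\varepsilon_k$, so that $W\le W_0-\alpha_kF_k$. Moreover,
$$\xi_{k+1}^2\le\Bigl(\frac{W^++\|v_{k+1}\|^2}{2\max\{\delta,\|v_{k+1}\|\}}\Bigr)^2\le\frac{(W^+)^2}{4\delta^2}+\frac{W^+}2+\frac{\|v_{k+1}\|^2}4.$$
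Therefore
$$D_{k+1}+\nu\xi_{k+1}^2\le\Psi(W):=W+\frac{W^+}2+\frac{\nu(W^+)^2}{4\delta^2}.$$
The function $\Psi$ has slope at least one. Also $\Psi(W_0)\le\nu\xi_k^2$: this is clear if $W_0\le0$, and otherwise
$$\Psi(W_0)\le\nu\Bigl(\frac{W_0}{2\delta}+\frac{3\delta}{2\nu}\Bigr)^2=\nu\xi_k^2.$$
Hence $\Lambda_{k+1}-\Lambda_k\le-\alpha_kF_k$.

*Case (d).* Take $\Lambda_k=h_k$. Then (2.2) gives $\Lambda_{k+1}-\Lambda_k\le KR_k\delta_k-\alpha_kF_k$.

In each case $h_k\le\Lambda_k\le2h_k+o(R_k^2)$, and summation proves (2.3).

**Step 3: boundedness.** Suppose that $\{x_n\}$ is unbounded, and let $n\to\infty$ through indices with $R_n=1+\sqrt{h_n}$. Let $m$ be the least index such that $h_k>h_n/4$ for $m\le k\le n$. Then $m\to\infty$ and $h_m\le h_n/4+o(h_n)$. On this interval $F_k\ge h_n/2-o(h_n)\ge R_n$. Now (2.3) and (1.6) give $h_n\le h_n/2+o(h_n)$, a contradiction.

**Step 4: convergence.** By (2.1) and the demiclosedness principle, all weak cluster points of $\{x_n\}$ lie in $\Omega$. Thus $\limsup\langle u-z,x_n-z\rangle\le0$.

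Fix $\varepsilon>0$. For large $k$, the inequality $h_k>\varepsilon$ implies $F_k\ge\varepsilon$. If $m$ is large and $h_k>\varepsilon$ for $m\le k<n$, then (2.3) and (1.6) give
$$h_n\le2h_m+\varepsilon-\frac\varepsilon2\sum_{k=m}^{n-1}\alpha_k.$$
Every such run is therefore finite. Since $D_m\to0$, we obtain $\limsup h_n\le3\varepsilon$. $\square$

We next prove the converse. The idea is that inertia sustains a rotation of amplitude at least of order $\delta_n$ around the solution set. The rotation then pushes the iterates along that set by at least the order $\delta_n^2$ per step.

**Theorem 2.2.** Let $\nu>0$, let (1.4) hold, and let $\{\delta_n\}$ be nonincreasing.

(i) Let $\theta_\nu<\theta<1$. There are an operator $M\in\mathcal A_\nu$ on $\mathbb R^3$ and an anchor $u$, depending only on $\nu$ and $\theta$, with this property: if $x_n\to P_\Omega u$ for all starting points, then $\{\delta_n^2\}$ is negligible.

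(ii) The same holds for $\theta=1$, provided $\alpha_n=O(\delta_n)$ and $\delta_{n+1}/\delta_n\to1$.

(iii) Let $\theta>1$ and $\alpha_n=O(\delta_n)$. For $M=I$ on $\mathbb R$, $u=0$ and $(x_0,x_1)\ne(0,0)$, the sequence $x_n$ does not converge to $P_\Omega u=0$.

*Proof.* Steps 1–3 are common to (i) and (ii).

**Step 1: the operator.** For $\rho\in\mathbb C$ near $1$, put $\mu=\rho^2/((1+\theta)\rho-\theta)$. If $|\rho|=1$, direct calculation gives
$$1-|\mu|^2-\nu|1-\mu|^2=\frac{|\rho-1|^2\bigl(\theta(1+\theta)-\nu|\rho-\theta|^2\bigr)}{|(1+\theta)\rho-\theta|^2}.$$
Since $\theta>\theta_\nu$, this is positive for $\rho\ne1$ close to $1$. By continuity we can fix $\rho$ with
$$|\rho|>1,\qquad\operatorname{Im}\rho>0,\qquad|\mu|^2+\nu|1-\mu|^2<1.$$
Identify $\mathbb R^3$ with $\mathbb C\times\mathbb R$, let $P$ be the projection onto its closed unit ball, and define
$$M(\zeta,s)=(\mu\zeta,s)-\varepsilon\bigl(P(\zeta,s)-(0,1)\bigr),\qquad u=(0,2).\tag{2.4}$$
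The map $(\zeta,s)\mapsto((1-\mu)\zeta,0)$ is $\beta_0$-inverse strongly monotone with $\beta_0>(1+\nu)/2$. As $P$ is firmly nonexpansive, $I-M$ is $(\beta_0^{-1}+\varepsilon)^{-1}$-inverse strongly monotone. Also $Mu=u$. Thus $M\in\mathcal A_\nu$ for small $\varepsilon>0$, and $P_\Omega u=u$.

**Step 2: instability of the rotation.** Write $x_n=(\zeta_n,2+s_n)$. Then
$$\zeta_{n+1}=\mu_n\hat\zeta_n,\quad\hat\zeta_n=\zeta_n+\theta_n(\zeta_n-\zeta_{n-1}),\quad\mu_n=(1-\alpha_n)\Bigl(\mu-\frac{\varepsilon}{\max\{1,\|w_n\|\}}\Bigr).$$
There is $n_0$, independent of the starting points, such that $|\mu_n-\mu|\le2\varepsilon$ for $n\ge n_0$.

Both factors of $1-1/\mu=(1-1/\rho)(1-\theta/\rho)$ lie in the open first quadrant. Hence $1-1/\mu$, $\mu$ and their product $\mu-1$ all lie in the upper half-plane. We can therefore choose $\chi$ with
$$0<\arg(1-1/\mu)<\chi<\pi-\arg\mu<\pi.$$
For small $\varepsilon$, these inequalities remain true for every $\mu'$ with $|\mu'-\mu|\le2\varepsilon$, and such $\mu'$ satisfy $|\mu'|\ge|\mu|/2$.

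Let $\Sigma$ be the closed sector of arguments $[0,\chi]$. Put $\sigma_n=1-\zeta_{n-1}/\zeta_n$. With $t=\theta_n\sigma_n$,
$$\sigma_{n+1}=1-\frac1{\mu_n(1+t)}=\frac{t+1-1/\mu_n}{1+t}.$$
Let $n\ge n_0$ and $\sigma_n\in\Sigma$. The first expression has positive imaginary part, and the second has argument in $[-\chi,\chi]$. So $\sigma_{n+1}\in\Sigma$.

To start this induction, take $x_0=x_1$ with $|\zeta_1|$ large. Since $|\zeta_{n+1}|\ge(1-\alpha_n)(|\mu|-\varepsilon)(|\zeta_n|-\delta_n)$, we can make $|\zeta_{n_0}|$ as large as we wish. At $n=n_0$ we have $|t|\le\delta_{n_0}/|\zeta_{n_0}|$, and hence $\sigma_{n_0+1}\in\Sigma$.

Since $|1+t|\ge\sin\chi$ on $\Sigma$, it follows that $|\zeta_{n+1}|\ge c|\zeta_n|>0$ for $n>n_0$. Put $\rho'=\theta\mu/\rho$. Then $\rho+\rho'=(1+\theta)\mu$ and $1/\rho+1/\rho'=1+1/\theta$, so $\operatorname{Im}(1/\rho')>0$. Define
$$U_n=\zeta_n-\rho'\zeta_{n-1}=\rho'\zeta_n(1/\rho'-1+\sigma_n).$$
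For $n\ge n_0+2$, the numbers $|U_n|$, $|\zeta_n|$ and $|\hat\zeta_n|$ are comparable, with constants depending only on $\rho,\theta,\chi$. Furthermore,
$$U_{n+1}-\rho U_n=(\mu_n-\mu)\hat\zeta_n-\mu(\theta-\theta_n)(\zeta_n-\zeta_{n-1}),$$
and the right side has modulus at most $K(\varepsilon+\theta-\theta_n)|U_n|$. We can thus fix $\varepsilon>0$, $\vartheta\in(0,\theta)$ and $r>1$, depending only on $\nu,\theta$, such that for large $n$
$$|U_{n+1}|\ge c|U_n|,\qquad\text{and}\qquad|U_{n+1}|\ge r|U_n|\ \text{ if }\theta_n\ge\vartheta.\tag{2.5}$$

**Step 3: the drift.** Assume now that $x_n\to u$, so that $w_n\to u$ as well. Put $d_n=s_n-s_{n-1}$ and $\tilde\alpha_n=\alpha_n/(1-\alpha_n)$. The last coordinate of (2.4) gives
$$d_{n+1}=\theta_nd_n+p_n-\tilde\alpha_ns_{n+1},\qquad p_n=(\varepsilon/8+o(1))|\hat\zeta_n|^2.\tag{2.6}$$
In particular, $p_n$ is comparable to $|U_n|^2$.

As in [5], consider the weights $\tau_n=1+\theta_n+\theta_n\theta_{n+1}+\cdots$. If they are bounded, then $S_n=s_n+(\tau_n-1)d_n$ tends to zero and
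$$S_{n+1}-S_n=\tau_{n+1}(p_n-\tilde\alpha_ns_{n+1}).\tag{2.7}$$
Summing and applying Lemma 1.5, we obtain:
$$\text{if }\{\tau_n\}\text{ is bounded, then }\{|U_n|^2\}\text{ is negligible.}\tag{2.8}$$

**Step 4: proof of (i).** Here $\tau_n\le1/(1-\theta)$. Substituting $s_{k+1}=S_{k+1}-(\tau_{k+1}-1)d_{k+1}$ in (2.7) gives
$$\tilde\alpha_k|s_{k+1}|\le|S_k|-|S_{k+1}|+Kp_k+K\tilde\alpha_k|d_{k+1}|.$$
Insert this in (2.6) and sum. As $\theta<1$ and $\tilde\alpha_k\to0$,
$$\sum_{k=m}^n|d_k|\le o(1)+K\sum_{k=m}^n|U_k|^2,\tag{2.9}$$
where $o(1)\to0$ as $m\to\infty$, uniformly in $n$.

Call $k$ *low* if $|U_k|<\varepsilon_0\delta_k$, where $\varepsilon_0$ is so small that this implies $|\zeta_k-\zeta_{k-1}|\le\delta_k/2$. If $k$ is low and $\theta_k<\vartheta$, then $\|v_k\|>\delta_k$, and so $\delta_k\le2|d_k|$.

Suppose that $m$ is large, and that every $k\in(m,n]$ is low and satisfies $|U_k|\le|U_m|$. By (2.5), for each such $k$, at least a fixed positive proportion of the indices $j\in[m,k)$ have $\theta_j<\vartheta$. Since $\delta_k$ is nonincreasing, summation by parts gives
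$$\sum_{k=m}^n\delta_k^2\le K\sum_{m\le k<n,\ \theta_k<\vartheta}\delta_k^2\le K\delta_m^2+K\sum_{k=m+1}^nd_k^2.\tag{2.10}$$
By (2.9) and $d_k\to0$, the last sum is at most $o(1)(1+\sum_{k=m+1}^n\delta_k^2)$. Hence
$$\sum_{k=m}^n\delta_k^2\le K\delta_m^2+o(1).\tag{2.11}$$

If all large indices are low, choose a large $m$ with $|U_m|=\max_{k\ge m}|U_k|$. Then (2.11) shows that $\sum\delta_k^2<\infty$.

Otherwise, infinitely many indices $m$ are not low, and they satisfy $\delta_m\le|U_m|/\varepsilon_0\to0$. Both estimates apply to such an index and the run of low indices after it. Any late interval $J$ splits into pieces of this kind and an initial run of low indices, which contributes $o(1)$ by (2.11). So (2.10) and (2.9) give
$$\sum_{k\in J}\delta_k^2\le o(1)+K\sum_{k\in J}|U_k|^2.$$
Now (2.8) and Lemma 1.5 prove (i).

**Step 5: proof of (ii).** We have $\|y_{n-1}-w_{n-1}\|\le K|U_n|$ and $\alpha_{n-1}\|u-y_{n-1}\|=o(\delta_n)$. Thus
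$$\|v_n\|\le(1+o(1))\delta_n+K|U_n|.$$
For large $n$, a sufficiently small ratio $|U_n|/\delta_n$ therefore forces $\theta_n\ge\vartheta$. By (2.5), this ratio is eventually bounded below.

On the other hand, $\|v_{n+1}\|\ge|\mu_n-1||\zeta_n|-|\mu_n|\delta_n$, so a sufficiently large ratio forces $\theta_{n+1}<\vartheta$. By (2.5), the runs of indices with $\theta_n\ge\vartheta$ have bounded length. Hence $\{\tau_n\}$ is bounded. Now (2.8) and $\delta_n=O(|U_n|)$ prove (ii).

**Step 6: proof of (iii).** Here $v_{n+1}=e_n-\tilde\alpha_nx_{n+1}$, and two consecutive iterates never both vanish. Suppose that $x_n\to0$.

If $|e_n|=\delta_n$ for a large $n$, then $v_{n+1}=(1+o(1))e_n$. Since $\theta>1$, the number $e_{n+1}$ has the same sign and modulus $\delta_{n+1}$. This continues forever, which is impossible because $\sum\delta_n=\infty$. Hence $\theta_n=\theta$ for all large $n$, and
$$|v_n|=\Bigl|\sum_{j\ge0}\theta^{-j-1}\tilde\alpha_{n+j}x_{n+j+1}\Bigr|\le o(1)\max_{k\ge n}|x_k|.$$
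The null sequence $V_n=x_n-\frac\theta{\theta-1}v_n$ satisfies $V_{n+1}=V_n+\frac{\tilde\alpha_n}{\theta-1}x_{n+1}$. Let $m$ be the last index that maximizes $|V_k|$ over a sufficiently late tail. The preceding estimate shows that $V_m\ne0$ and $x_{m+1}=(1+o(1))V_m$. Then $|V_{m+1}|\ge|V_m|$, a contradiction. $\square$

**Corollary 2.3.** Fix $\nu>0$ and assume (1.4). Call the parameters *admissible* if $x_n\to P_\Omega u$ for every SMVIP with $M\in\mathcal A_\nu$ and all $u,x_0,x_1$.

(i) Let $\theta_\nu<\theta<1$ and let $\{\delta_n\}$ be nonincreasing. The parameters are admissible if and only if
$$\lim_{n\to\infty}\sum_{k=1}^n\delta_k^2\prod_{j=k+1}^n(1-\alpha_j)=0.$$

(ii) Let $\alpha_n=a(n+1)^{-p}$ and $\delta_n=b(n+1)^{-q}$, where $a,p\in(0,1]$ and $b,q>0$. The parameters are admissible exactly in the following cases.

| Inertial cap | Condition |
|---|---|
| $0<\theta\le\theta_\nu$ | every $q>0$ |
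| $\theta_\nu<\theta\le1$ | $q>p/2$ |
| $\theta>1$ | $q>p$ |

*Proof.* Combine Theorems 2.1 and 2.2. In (ii), $\delta_n-\delta_{n+1}=o(\alpha_n)$ and $\delta_{n+1}/\delta_n\to1$. Moreover, $\{\delta_n^2\}$ is negligible exactly when $2q>p$, and $q\le p$ implies $\alpha_n=O(\delta_n)$. $\square$

Condition (c) of Theorem 2.1 allows long stretches on which the inertial step is much larger than the anchor step. We now use them to accelerate the method. Let $\{\omega_n\}$ be any positive nondecreasing sequence tending to infinity. For $k\ge0$ and $2^k\le n<2^{k+1}$, put $c_k=3+\min\{k,\omega_{2^k}\}$, $t_n=n-2^k+c_k$ and
$$(\alpha_n,\delta_n)=\begin{cases}(c_k/t_n^2,\ 1/t_n),&k\text{ even},\\ (2/t_n,\ 1/t_n^2),&k\text{ odd}.\end{cases}\tag{2.12}$$

**Theorem 2.4.** Let $\theta=1$ and choose the parameters by (2.12). For every solvable SMVIP and all $u,x_0,x_1$,
$$x_n\to P_\Omega u,\qquad\min_{j\le n}\|x_j-Mx_j\|=O(1/n).$$
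For every solvable split minimization problem we also have
$$\min_{j\le n}\Phi(y_j)=O(\omega_n/n^2).$$
The bounds are attained at the indices $j=2^{k+1}-2$, with $k$ odd and even respectively. The constants may depend on the problem, the initial data and $\{\omega_n\}$.

*Proof.* We have $\alpha_n\le2/c_k\to0$, and the odd blocks make $\sum\alpha_n$ diverge. Inside block $k$,
$$\delta_n^2+(\delta_n-\delta_{n+1})^+\le2\alpha_n/c_k.$$
For large $k$, $\delta_n$ increases from the end of one block to the start of the next. So Theorem 2.1(c) gives $x_n\to z$. Below, $k$ is large, the indices $n-1,n,n+1$ lie in block $k$, and $t=t_n$.

**Odd blocks.** We use the argument of [12]. From
$$v_{n+1}=(1-\alpha_n)(y_n-y_{n-1})+(\alpha_n-\alpha_{n-1})(u-y_{n-1})$$
we obtain $\|v_{n+1}\|\le(1-2/t)\|v_n\|+K/t^2$. Multiply by $t(t-1)$ and sum. For $j=2^{k+1}-2$ this gives $\|v_{j+1}\|\le K2^{-k}$, and hence
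$$\|x_j-Mx_j\|\le\|v_{j+1}\|+\delta_j+K\alpha_j\le K2^{-k}.$$

**Even blocks.** Consider a split minimization problem, and put
$$E_n=\Phi(y_{n-1})+\tfrac12\|e_n\|^2,\qquad\pi_n=\langle e_n,x_n-z\rangle,\qquad b=\|v_{n+1}-e_{n+1}\|.$$
Since $\theta=1$, we have $\|v_{n+1}\|^2=\|e_{n+1}\|^2+2\delta_{n+1}b+b^2$. Also $t^{-2}\le\alpha_n\le t^{-1}$, and both $x_n-y_{n-1}$ and $x_{n+1}-y_n$ have norm at most $K\alpha_n$. Lemma 1.4 with $w=w_n$ and $y=y_{n-1}$ gives
$$\Phi(y_n)+\tfrac12\|v_{n+1}\|^2\le E_n+K\alpha_n(1/t+b).$$
By Young's inequality,
$$E_{n+1}\le E_n-\frac b{t+1}-\frac{b^2}4+\frac{K\alpha_n}t.\tag{2.13}$$
Lemma 1.4 with $y=z$ shows that $E_n$ is bounded and that
$$\Phi(y_n)+\tfrac12(h_{n+1}-h_n)\le\pi_n+K\alpha_n.$$
Since $\frac12(h_{n+1}-h_n)=\langle v_{n+1},x_{n+1}-z\rangle-\frac12\|v_{n+1}\|^2$, it follows that
$$E_{n+1}+\pi_{n+1}-\pi_n\le b\sqrt{h_{n+1}}+b^2+K\alpha_n.\tag{2.14}$$

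Add $3/t$ times (2.14) to (2.13). As $h_n\to0$ and $t\ge c_k\to\infty$, the terms containing $b$ have a nonpositive sum. Put $G_n=E_n+3\pi_n/t_n$. Using $|\pi_n|\le K/t_n$, we get
$$(t+3)G_{n+1}\le tG_n+Kc_k/t^2.$$
Multiply by $(t+1)(t+2)$ and sum over the block. For $j=2^{k+1}-2$ this gives $G_{j+1}\le K(c_k^3+c_k2^k)8^{-k}$. Therefore
$$\Phi(y_j)\le G_{j+1}+K4^{-k}\le Kc_k4^{-k}.$$

Finally, for large $n$ and either parity, the last index $2^{k+1}-2\le n$ satisfies $n/8\le2^k\le n$. Then $c_k=O(\omega_n)$, and both estimates follow. $\square$

The next theorem shows that neither a cap below one nor the usual safeguard permits this acceleration. It also shows that the factor $\omega_n$ cannot be removed under condition (c).

**Theorem 2.5.** Let (1.4) hold and let $0<\omega_n\to\infty$.

(i) If $\theta<1$, or if $\{\delta_n\}$ is negligible, there are a solvable split feasibility problem in $\ell^2$ and initial data for which
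$$\limsup_{n\to\infty}\ n\,\omega_n\min_{j\le n}\Phi(y_j)=\infty.$$

(ii) If $\theta=1$ and $\delta_n^2=o(\alpha_n)$, there are such a problem and initial data for which
$$\limsup_{n\to\infty}\ n^2\min_{j\le n}\Phi(y_j)=\infty.$$

*Proof.* Let $a_i=a_1/i>0$, and let $\epsilon_i\in(0,1/2]$ be a decreasing sequence to be chosen. Take
$$A=\operatorname{diag}(\sqrt{\epsilon_i}),\quad\gamma=1,\quad Q=\{0\},\quad C=\{x:x^i\le a_i\text{ for all }i\},$$
and $u=x_0=x_1=(a_i)$. Then $\Omega=\{0\}$ and $\Phi(y_n)=\frac12\sum_i\epsilon_i(y_n^i)^2$.

Fix $i$ and write $a=a_i$, $\epsilon=\epsilon_i$, $\xi_n=a-x_n^i\ge0$ and $b_n=\theta_n(\xi_n-\xi_{n-1})^+\le\delta_n$. Whatever the other coordinates are,
$$a-y_n^i\le\xi_n+b_n+\epsilon a,\qquad\xi_{n+1}\le(1-\alpha_n)\xi_n+b_n+\epsilon a.\tag{2.15}$$
We claim that there is an index $m(a)$, equal to $1$ for large $a$, such that for all large $N$ and the choices of $\epsilon$ below,
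$$y_n^i\ge a/4\qquad(m(a)\le n\le N).\tag{2.16}$$

If $\{\delta_n\}$ is negligible, take $\epsilon=1/(4N)$. With $\eta_n$ as in Definition 1.2, (2.15) gives $a-y_n^i\le\eta_n+\delta_n+a/4$ for $n\le N$. The claim follows because $\eta_n+\delta_n\to0$.

If $\theta<1$, take $\epsilon=(1-\theta)/(4N)$. Induction gives $b_n+\epsilon a\le\epsilon a/(1-\theta)$. Thus $a-y_n^i\le a/4$ for all $n\le N$.

In case (ii), fix $\kappa\ge1$ and take $\epsilon=\kappa/N^2$. For $n\le N$ we have $b_n+\epsilon a\le n\epsilon a\le\kappa a/N$, so $\xi_n>a/4$ requires $n>N/(4\kappa)$. Put $W=32\kappa/a$. For large $N$, every such $n$ satisfies $\alpha_n\xi_n\ge Wb_n^2$ and $Wb_n\le1$. Hence
$$b_{n+1}\le b_n+\epsilon a-Wb_n^2.$$
On a run of such indices, summation gives $W\sum b_n^2\le2\kappa a/N$. By the Cauchy–Schwarz inequality, $\sum b_n\le a/4$. Therefore $a-y_n^i\le a/2+3\kappa a/N\le3a/4$ for all $n\le N$. This proves (2.16).

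Choose $a_1$ with $m(a_1)=1$. Then choose increasing horizons $N_i\ge m(a_{i+1})$, so large that (2.16) holds and $\epsilon_i$ decreases. In case (i) require $\omega_{N_i}\ge i^3$, and in case (ii) take $\kappa=i^3$. The intervals $[m(a_l),N_l]$ with $l\le i$ cover $[1,N_i]$, so
$$\min_{n\le N_i}\Phi(y_n)\ge\epsilon_ia_i^2/32.$$
Both assertions follow. $\square$

**Remark.** The proof of Theorem 2.1 uses only $0\le\theta_n\le\theta$ and $\|e_n\|\le\delta_n$, so it also covers any smaller nonnegative choice of $\theta_n$. For $\theta\ge1$ we do not claim a necessary and sufficient condition for arbitrary irregular sequences.

## 3 Examples

The following examples are consequences of the theorems and involve no numerical computation.

**Example 3.1.** After its first step, the experiment in [8] has $p=q=1$ and $\theta=1/2$. Corollary 2.3 proves strong convergence with these parameters for every solvable SMVIP. With the same two sequences, this remains true exactly for $\theta\le1$.

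**Example 3.2.** Let $f=g=0$, so that (1.1) is a split variational inclusion problem. Every $M\in\mathcal A_1$ occurs here, with $A=I$, $B_1=M^{-1}-I$, $B_2=0$ and $\lambda=1$. Since $\theta_1=1/3$, the criterion of Corollary 2.3(i) is exact for this subclass when $1/3<\theta<1$. For $\theta=1/2$ and $\alpha_n=1/(n+1)$, the safeguard $\delta_n=((n+1)\log(n+1))^{-1/2}$ gives strong convergence on every solvable problem. For any $b>0$, the safeguard $\delta_n=b(n+1)^{-1/2}$ fails on the three-dimensional problem (2.4).
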